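# Does No-Regret Survive Decoding? Tight Rates for Order-Free Agents under Unknown Logit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Liu, Ozdaglar and Zhang showed that a language model fitted exactly to stationary Gaussian decision tasks has $O(\sqrt T)$ regret against adversarial losses. We ask how much of this guarantee can be kept when each token of the action is sampled with a temperature or logit bias unknown to the model. We consider full-information feedback, a fixed set of action names, and models that map the loss history deterministically to an action distribution.

With at least three actions, every such decoder other than the identity gives the Gaussian model linear regret. More generally, suppose that spelling an action takes up to $h$ nontrivial token choices. Every model that ignores the order of past losses has regret $\Omega(T^{h/(h+1)})$ under some logit bias of arbitrarily small fixed size. This covers the posteriors of stationary pre-training distributions, as well as single-layer self-attention without positional encoding. We construct a horizon-dependent stationary pre-training distribution that attains this rate under all bounded temperatures and biases. For a family of two-token names with sufficiently many actions, unknown temperature alone forces regret $T^{2/3-\varepsilon}$. In contrast, a model that uses the order of the losses can achieve $\tilde O(\sqrt T)$.

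## 1 Introduction

A large language model (LLM) acts by writing the name of an action, one token at a time. Between the model and the action sits a *decoder*, which rescales the logits by a temperature and may add a bias to some tokens. The decoder is usually chosen after training. Unintended preferences for particular option tokens, which have been documented in LLMs (Zheng et al., 2024), can also be modeled as biases.

Park et al. (2024) proposed regret as a measure of LLM agents and gave a mechanism by which low regret can arise. A model trained to predict the best action in stationary Gaussian tasks learns a posterior distribution. Sampling from that posterior is follow-the-perturbed-leader (FTPL), whose regret is $O(\sqrt{T\log d})$ with $d$ actions. The argument requires exact sampling. Treating the decoder as an approximation error, as in their Observation 1, adds a term linear in $T$. This leads to our question:

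> *What regret can stationary pre-training guarantee when the model does not know how its tokens will be decoded?*

**Contributions.** We determine the optimal order of growth in $T$ for every fixed set of action names. It depends on the number $h$ of token choices needed to spell an action. The table gives the worst-case regret over bounded temperatures and biases, in the model of Section 2.

| Model | Regret | Source |
|---|---|---|
| Gaussian pre-training, $d\ge3$ | $\Theta(T)$ | Theorem 1 |
| Best stationary pre-training, known $T$ | $\Theta(T^{h/(h+1)})$ | Theorems 2 and 4 |
| Best model ignoring the order of losses, known $T$ | $\Theta(T^{h/(h+1)})$ | Theorems 2 and 4 |
| Best unrestricted model, known $T$ | $\tilde\Theta(\sqrt T)$ | Theorem 5 |

The main result is the lower bound in the middle rows. It makes no continuity, monotonicity or capacity assumption on the model. For example, let the actions be `stop`, `go left` and `go right`. No model that ignores order has regret $o(T^{2/3})$ both with and without a fixed positive bias on the token `left`. If each action has a one-token name, regret $O(\sqrt T)$ is attainable. Theorem 3 obtains nearly the same exponent $2/3$ from temperature alone, when the second token has very many possible values.

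### 1.1 Related Work

**Regret of sequence models.** The closest work is Park et al. (2024), whose pre-training model we adopt. The identity between Gaussian posterior sampling and FTPL goes back to Gopalan (2013). Park and Ozdaglar (2026) show that exponential weights is a stationary point of regret-based training for single-layer attention. Mohri et al. (2026) study next-token predictors whose quantal best responses have low adversarial regret. In these guarantees, the rule that turns the model's output into play is specified in advance. We know of no earlier lower bound above $\sqrt T$ for an unknown token-level decoder.

**Token-level decoding.** Tempering each token differs from tempering the whole string (Shih et al., 2023; Mattei and Loureiro, 2026). We study the former.

**Lower bounds for restricted learners.** Gofer and Mansour (2016) relate the regret of rules based on cumulative losses to their being gradients of potentials. Soleymani et al. (2026) use closed loops to force linear regret against deviation fields with nonzero curl. Theorem 1 uses the same loop principle. Blum and Shao (2020) prove a lower bound for cumulative-loss algorithms in a problem with two loss criteria. Our learners may use the whole multiset of past losses and may be discontinuous, so there is no smooth field to differentiate.

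**Nested choice and simultaneous guarantees.** Our upper bound is analyzed with the nested logit potential (McFadden, 1978), used in online learning by Martin et al. (2022). Theorem 5 applies the established method of weighting several regret objectives and then solving a one-round problem (Blackwell, 1956; Blum and Mansour, 2007; Lee et al., 2022).

## 2 Preliminaries

**Notation.** The action set $\mathcal A$ has $d\ge2$ elements, and $\Delta(\mathcal A)$ is its probability simplex. Logarithms are natural. Constants $C$ may change from line to line, and $C_K$ depends only on $K$.

### 2.1 Models & Stationary Pre-Training

The losses are $\ell_1,\dots,\ell_T\in[-1,1]^d$, and $L_t=\sum_{i\le t}\ell_i$. A *model* is a deterministic map $F$ from loss histories to $\Delta(\mathcal A)$, and $p_t=F(\ell_{1:t-1})$. It may depend on $T$. It does not observe the sampled actions. We call $F$ **order-free** if permuting a history leaves its output unchanged.

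In *stationary pre-training*, a latent task $z$ is drawn from a prior, the losses are i.i.d. given $z$, and the action label depends only on $z$. As in Section 4 of Park et al. (2024), the trained model is the exact posterior of the label. We assume that the likelihood is positive on $[-1,1]^d$, so that Bayes' formula defines the model on every history. That formula is symmetric in the losses, so the model is order-free.

Park et al. take $z\sim\mathcal N(0,\sigma^2I)$, $\ell_i\mid z\sim\mathcal N(z,\sigma^2I)$ and the label $\arg\min_a z_a$. Their Lemma 1 identifies the resulting model $F_{\rm Gauss}$:
$$
p_t=Q\Big(\frac{L_{t-1}}{\sigma\sqrt t}\Big),\qquad Q_a(x)=\mathbb P\big(a=\arg\min(x+\zeta)\big),\quad \zeta\sim\mathcal N(0,I).
$$
Their single-layer linear and softmax attention models are also order-free, for any weights and any output map into the simplex.

### 2.2 Action Names & Decoders

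Each action has one name, and no name is a prefix of another. Form the prefix tree of the names and contract the forced tokens, so that every internal node has at least two children. This is the *name tree*, and $h$ denotes its depth. For a node $n$, let $\mathbf 1_n$ be the indicator vector of the actions below it, and write $p(n)=\langle\mathbf 1_n,p\rangle$.

A *decoder* $D=(\beta,b)$ has an inverse temperature $\beta>0$ and a bias $b_c\in\mathbb R$ for each non-root node $c$. It samples an action by walking down from the root, moving from $n$ to its child $c$ with probability
$$
\frac{e^{b_c}\,p(c)^\beta}{\sum_{c'\text{ child of }n}e^{b_{c'}}\,p(c')^\beta}.
$$
Write $Dp$ for the resulting action distribution. The choice $\beta=1$, $b=0$ is the identity. For $K\ge1$, let $\mathcal D_K$ contain the decoders with $1/K\le\beta\le K$ and $\|b\|_\infty\le K$.

Every decoder preserves supports and is continuous in $p$. Continuity of $Dp(a)$ is clear where $p(a)>0$. Otherwise, consider the first node of mass zero on the path to $a$. The probability of entering it from its parent is continuous at $p$ and equals zero.

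### 2.3 Performance Metric: Regret after Decoding

For a family $\mathcal D$ of decoders, define
$$
\operatorname{Reg}_T(F,\mathcal D)=\sup_{D\in\mathcal D}\ \sup_{\ell_{1:T}}\Big[\sum_{t=1}^T\langle\ell_t,Dp_t\rangle-\min_aL_T(a)\Big].
$$
The model may be designed for $\mathcal D$, but it is not told which member is used. The decoder stays fixed throughout the interaction. Appending zero losses shows that this quantity also bounds the regret on shorter sequences.

## 3 Does Gaussian Pre-Training Survive Decoding?

With three or more actions, it survives only exact sampling.

**Theorem 1 (Linear regret).** *Fix $d\ge3$, a name tree and $\sigma>0$. For every decoder $D$ that is not the identity map, there is $\kappa>0$ such that $\operatorname{Reg}_T(F_{\rm Gauss},\{D\})\ge\kappa T$ for all sufficiently large $T$.*

The proof is in Appendix A. The field $Q$ is a gradient, but $D\circ Q$ is not. An adversary can therefore drive the cumulative loss around a loop that takes $\Theta(\sqrt T)$ rounds, costs the agent $\Theta(\sqrt T)$, and costs every fixed action nothing.

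## 4 Can Other Training Data Help? Lower Bounds for All Order-Free Models

### 4.1 Unknown Logit Bias

Let $n_0,n_1,\dots,n_h$ be a longest path in the name tree, starting at the root. For $b_0>0$ and $\omega\subseteq\{2,\dots,h\}$, let $D_\omega$ have $\beta=1$, bias $b_0$ on $n_k$ for $k\in\omega$, and no other bias. Let $\mathcal B$ be the family of these $2^{h-1}$ decoders.

**Theorem 2 (Lower bound).** *Fix a name tree of depth $h\ge2$ and any $b_0>0$. There are $\kappa>0$ and $T_0$, depending only on the tree and $b_0$, such that for all $T\ge T_0$ and every order-free model $F$,*
$$
\operatorname{Reg}_T(F,\mathcal B)\ge\kappa\,T^{h/(h+1)}.
$$

The proof is in Appendix B. We describe the source of the exponent informally.

A model with regret $R$ must randomize its last token over a range of cumulative losses of width about $T/R$. A bias on that token changes the cost of crossing this range by a constant fraction of its width. Now add a common loss to all actions sharing the preceding prefix. Since the model ignores order, these two movements can be combined into a rectangular loop. To keep such loops cheap, the model can change the crossing cost by only about $R/T$ per unit of common loss.

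It must therefore keep randomizing the preceding token over a range of width $(T/R)^2$. Each further token contributes another factor of $T/R$. The range for the first token is at most of order $R$, which gives $(T/R)^h\lesssim R$.

### 4.2 Unknown Temperature

A common temperature changes every token at once, so it cannot isolate one level of the tree exactly. It can do so approximately when the levels have very different numbers of children.

**Theorem 3 (Temperature alone).** *Let $0<\lambda\le1/4$, and let $d\ge4$ be so large that*
$$
\varepsilon:=\frac{8}{\lambda\log(d-2)}<\frac16 .
$$
*Give one action a one-token name, and give the other $d-1$ actions two-token names with a common first token. Let $\mathcal T$ contain the decoders with $b=0$ and $|\beta-1|\le\lambda$. For all $T\ge T_0(d,\lambda)$, every order-free model satisfies $\operatorname{Reg}_T(F,\mathcal T)\ge T^{2/3-\varepsilon}$.*

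The proof is in Appendix B.3. Theorem 4 below shows that the exponent cannot exceed $2/3$.

## 5 Provably Attaining the Optimal Rates

### 5.1 A New Pre-Training Distribution: Tournament Tasks

Set $\rho=\min\{1/4,\,T^{-1/(h+1)}\}$. For an internal node $n$ whose subtree has depth $k$, set $\eta_n=\rho^k$.

A *tournament* selects one child at every internal node. The *champion* of a node is the leaf reached from it by following the selections. Every action $a$ other than the root's champion is eliminated at a unique node $n(a)$, where it is the champion of an unselected child. Define
$$
z_a=0\ \text{ for the root's champion},\qquad z_a=\sigma^2\eta_{n(a)}\ \text{ otherwise}.
$$
Draw the tournament uniformly, draw $\ell_i\mid z\sim\mathcal N(z,\sigma^2I)$ independently, and use the label $\arg\min_az_a$. Only the prior differs from that of Park et al. (2024). Call the posterior $F_{\rm tour}$.

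**Theorem 4 (Matching upper bound).** *For every name tree, $\sigma>0$, $T\ge1$ and $K\ge1$,*
$$
\operatorname{Reg}_T(F_{\rm tour},\mathcal D_K)\le C_K\,h\log d\;T^{h/(h+1)}.
$$

The prior does not depend on $K$. Its posterior learns more slowly at earlier tokens, by a factor of at least $1/\rho$ per level. The proof is in Appendix C.1.

**Corollary 1.** *Fix a name tree and $K\ge1$. The infimum of $\operatorname{Reg}_T(F,\mathcal D_K)$ over order-free models is $\Theta(T^{h/(h+1)})$. The same holds for the infimum over stationary pre-training distributions, which may depend on $T$.*

For $h\ge2$, this combines Theorems 2 and 4. For $h=1$, the lower bound is the classical $\Omega(\sqrt T)$ bound for experts (Cesa-Bianchi and Lugosi, 2006).

### 5.2 Models That Use Order Can Do Better

**Theorem 5.** *For every name tree, $T\ge1$ and $K\ge1$, some model $F$ satisfies*
$$
\operatorname{Reg}_T(F,\mathcal D_K)\le C_K\sqrt{dT\log(dT)}.
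$$

The model tracks the regret it would have incurred under each decoder in a finite grid (Appendix C.2). Under exact sampling, cumulative losses suffice for the optimal $\sqrt T$ rate. Under an unknown decoder with $h\ge2$, discarding the order of the history costs a power of $T$.

## 6 Concluding Remarks

For fixed action names and bounded decoders, the best guarantee that stationary pre-training can give is of order $T^{h/(h+1)}$. One-token names restore the rate $\sqrt T$, and order-dependent models restore it up to a logarithm. Several limitations remain.

- The results concern actions sampled as tokens, as in the theory of Park et al. (2024). In their experiments the model prints a probability vector. Our lower bounds do not address that protocol, or models with private randomness or access to their own sampled actions.
- Theorem 3 treats depth two and needs a very large $d$. We have not determined the temperature-only rate for small $d$ or for deeper trees.
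- The constants in the lower bounds depend on the tree and on the decoders, and are not optimized.
- Both constructions use the horizon. We do not claim that the model in Theorem 5 is efficiently computable.

## Appendix A: Deferred Proof for Section 3

*Proof of Theorem 1.* Put $G=D\circ Q$. We first show that $G$ has a nonzero integral around some closed polygon. Suppose it does not.

**Step 1. Reducing to three actions.** If $\beta\ne1$, choose any three actions. If $\beta=1$, some node has two children with different biases. In that case choose an action below each of them, and any third action. Then $D$ is not the identity on the face spanned by the chosen actions.

Send all other coordinates of $x$ to $+\infty$. By continuity of $D$ and bounded convergence, the limiting field on $\mathbb R^3$ still integrates to zero around closed polygons. Call it $G$ again. It is smooth, so $\partial_3G_1=\partial_1G_3$ under any labeling.

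Label the actions so that $1$ and $2$ have a deepest common ancestor among the three pairs. Write $p=Q(x)$ for the three-action rule and $v=p_1/(p_1+p_2)$. Then
$$
G_1=(1-G_3)f(v),\qquad f(v)=\frac{\gamma v^\beta}{\gamma v^\beta+(1-v)^\beta},\qquad 
\frac{G_3}{1-G_3}=A(v)\Big(\frac{p_3}{1-p_3}\Big)^\beta, \tag{1}
$$
where $\gamma>0$ and $A$ is smooth and positive on $(0,1)$. Indeed, $A$ is constant if action $3$ splits off first. If all three split at one node, $A$ is a constant multiple of $(\gamma v^\beta+(1-v)^\beta)^{-1}$.

**Step 2. Comparing derivatives in the tail.** Fix $x_1,x_2$ and let $x_3\to\infty$. Then $v$ tends to a limit $\bar v$, which can be any number in $(0,1)$.

Let $\varphi$ be the standard normal density and $H$ its upper tail. For $\{i,j\}=\{1,2\}$,
$$
g_i:=\partial_3p_i=\partial_ip_3=\int\varphi(y-x_i)\varphi(y-x_3)H(y-x_j)\,dy
=\frac{e^{-(x_3-x_i)^2/4}}{2\sqrt\pi}\,H\Big(\frac{x_3+x_i-2x_j}{\sqrt6}\Big).
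$$
The quantity $(x_3-x_i)^2/2+(x_3+x_i-2x_j)^2/6$ is symmetric in the three coordinates. Since $H(y)\sim\varphi(y)/y$, it follows that $g_1/g_2\to1$.

Increasing $x_3$ by $s\ge0$ multiplies $g_i$ by at most $e^{-s(x_3-x_i)/2}$. Integrating $\partial_3p_3=-(g_1+g_2)$ therefore gives $p_3=O(g_1/x_3)$. Hence $g_1/p_3\to\infty$. We also have
$$
\partial_1v=O(1),\qquad \partial_3v=\frac{g_1-v(g_1+g_2)}{p_1+p_2}=g_1(1-2\bar v+o(1)).
$$

Let $r=G_3/p_3$, so that $r\sim A(\bar v)p_3^{\beta-1}$. Logarithmic differentiation of the last identity in (1) gives
$$
\partial_1G_3=\beta rg_1(1+o(1)),\qquad \partial_3G_3=-2\beta rg_1(1+o(1)).
$$
Substituting into $\partial_3G_1=\partial_1G_3$ and dividing by $g_1$ yields
$$
\beta r\,\big(2f(\bar v)-1+o(1)\big)=f'(\bar v)(2\bar v-1)+o(1).
$$

- If $\beta>1$, then $r\to0$. This is impossible for $\bar v\ne1/2$, since $f'>0$.
- If $\beta<1$, then $r\to\infty$. This forces $f\equiv1/2$, which is false.
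- If $\beta=1$, then $A(\bar v)(2f(\bar v)-1)=f'(\bar v)(2\bar v-1)$ for all $\bar v$. Taking $\bar v=1/2$ gives $\gamma=1$, and then $A\equiv1$. Thus $D$ is the identity on the face, contrary to Step 1.

**Step 3. Running the loop.** We now have a closed polygon $\Gamma:[0,1]\to\mathbb R^d$ with $I=\oint_\Gamma G\cdot dx>0$, after reversing it if needed. Parametrize it with constant $\ell_\infty$-speed $\Lambda$. Put $s=\sigma\sqrt T$ and $m=\lceil\Lambda s\rceil$.

Move the cumulative loss to $s\Gamma(0)$ in $O(\sqrt T)$ rounds. Play zero losses until round $\lceil(1-\eta)T\rceil$. Then cycle through the points $s\Gamma(i/m)$ for as many full laps as possible, and finish with zero losses. All increments lie in $[-1,1]^d$.

At the point $s\Gamma(i/m)$ in round $t$, the agent plays $G(\Gamma(i/m)\sqrt{T/t})$. By uniform continuity on compact sets, every lap costs at least $sI/2$ if $\eta>0$ is a small enough constant and $T$ is large. There are at least $\eta T/m-2$ laps, so the agent's total loss is $\Omega(T)$. Every action has total loss $O(\sqrt T)$. ∎

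## Appendix B: Deferred Proofs for Section 4

### B.1 Basic Lemmas

Let $J\le2d-2$ be the number of non-root nodes. The adversary will use the $2J$ *letters* $\pm\mathbf 1_n$.

For a multiset $m$ of letters, write $|m|$ for its size, $L(m)$ for its sum, and $\mu(m)=\min_aL(m)_a$. An order-free model has a well-defined output $F(m)$. Addition of multisets adds multiplicities. Let $e_n$ be the multiset containing one copy of $\mathbf 1_n$, and put $\nabla_n\Psi(u)=\Psi(u+e_n)-\Psi(u)$.

The first lemma shows that, after averaging over a suitable random history, every decoded policy is close to a discrete gradient.

**Lemma 1 (Approximate potentials).** *Let $F$ be order-free and let $\mathcal D$ contain the identity. Suppose $T\ge2$ and $\operatorname{Reg}_T(F,\mathcal D)\le R$, where $R\ge\sqrt T$. Fix $q\in\Delta(\mathcal A)$ and $\alpha\in(0,1)$ such that*
$$
\delta:=\frac{R}{\alpha T}\le\frac{\alpha^2}2 .
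$$
*There are a random multiset $M$ and real functions $W_D$ on multisets such that the following hold for every $D\in\mathcal D$ and non-root node $n$. The constant $C$ depends only on $d$.*

*(a) $\mathbb E\|F(M+je_n)-q\|_1\le C\alpha$ for every integer $0\le j\le\alpha^2/\delta$.*

*(b) $\big|\nabla_nW_D(u)-\mathbb E[DF(M+u)(n)]\big|\le C\delta$ whenever $|u|\le T/2$.*

*(c) Suppose that $u$ contains only letters $+\mathbf 1_{n'}$ with $n'$ at or below $n$, and that $|u|+w\le T/2$. Then*
$$
\sum_{j=0}^{w-1}\mathbb E[DF(M+u+je_n)(n)]\le C\delta T .
$$

*Proof.* **Step 1. A potential on multisets.** For $|m|\le T$, let $V_D(m)$ be the largest total loss of the decoded agent over all orderings of $m$. Appending a letter $\ell$ to a maximizing ordering shows that
$$
s_D(m,\ell):=V_D(m+\ell)-V_D(m)-\langle\ell,DF(m)\rangle\ge0. \tag{2}
$$
Here we used that $F$ is order-free. The regret bound gives $V_D(m)\le\mu(m)+R$.

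For a lower bound, order $m$ uniformly at random. When $j$ letters remain, the next letter has conditional mean equal to their average $\bar\ell_j$. These letters are a sample without replacement, so each coordinate of $\bar\ell_j$ has variance at most $1/j$. The expected loss in that round is therefore at least
$$
\mathbb E\min_a\bar\ell_j(a)\ge\mu(m)/|m|-\sqrt{d/j}.
$$
Summing over $j$ gives $V_D(m)\ge\mu(m)-2\sqrt{dT}$. Hence
$$
|V_D(m)-\mu(m)|\le CR\le C\delta T. \tag{3}
$$

**Step 2. Steering the model toward $q$.** Let $N=\lfloor T/2\rfloor$. We generate $N$ letters, writing $M_t$ for the multiset of the first $t$. Given the past, put $\xi_n=\operatorname{sign}(F(M_t)(n)-q(n))$, with ties resolved as $+1$, and draw
$$
\ell_{t+1}=\pm\mathbf 1_n\quad\text{with probability}\quad\frac{1\pm\delta\xi_n}{2J}.
$$
Each letter has conditional probability at least $1/(4J)$. The conditional mean of $\ell_{t+1}$ is $(\delta/J)\sum_n\xi_n\mathbf 1_n$, which has sup norm at most $\delta$. Moreover,
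$$
\mathbb E\big[\langle\ell_{t+1},F(M_t)-q\rangle\mid\ell_{1:t}\big]=\frac\delta J\sum_n|F(M_t)(n)-q(n)|\ge\frac\delta J\|F(M_t)-q\|_1 .
$$
These inner products sum to at most $R$ on every path, by the regret bound for the identity decoder.

Let $M=M_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,N-1\}$. Then
$$
\mathbb E\|F(M)-q\|_1\le\frac{JR}{\delta N}\le3J\alpha. \tag{4}
$$
Define $W_D(u)=\mathbb E\,V_D(M+u)$.

**Step 3. Proving (a).** Let $r=\lceil\alpha^2/\delta^2\rceil$. The assumptions give $j\le r\le2\alpha^2/\delta^2\le2\alpha^4T$.

Let $U_k$ be a multiset of $k$ independent uniform letters, independent of the process above. Each steered letter has conditional Kullback–Leibler divergence at most $\delta^2$ from a uniform letter. For $r\le t<N-j$, the chain rule and Pinsker's inequality give the total variation bounds
$$
\operatorname{TV}(M_t,\ M_{t-r}+U_r)\le\delta\sqrt r,\qquad \operatorname{TV}(M_{t+j},\ M_{t-r}+U_{r+j})\le\delta\sqrt r .
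$$

The likelihood ratio of $U_k+e_n$ to $U_{k+1}$ is $2JX/(k+1)$, where $X$ counts the copies of $\mathbf 1_n$. Under $U_{k+1}$ this ratio has mean $1$ and variance at most $2J/(k+1)$. Thus $\operatorname{TV}(U_k+e_n,U_{k+1})\le\sqrt{J/r}$ for $k\ge r$. Applying this $j$ times gives
$$
\operatorname{TV}(M_t+je_n,\ M_{t+j})\le2\delta\sqrt r+j\sqrt{J/r}\le C\alpha .
$$
At most $r+j\le4\alpha T$ values of $t$ were excluded. Since $\|F(\cdot)-q\|_1\le2$, averaging over $t$ and using (4) proves (a).

**Step 4. Proving (b).** Sum (2) along the steered path translated by $u$:
$$
\sum_{t<N}s_D(M_t+u,\ell_{t+1})=V_D(M_N+u)-V_D(u)-\sum_{t<N}\langle\ell_{t+1},DF(M_t+u)\rangle .
$$
The expectation of the last sum has absolute value at most $\delta N$. If $a$ minimizes $L(u)_a$, then $\mu(M_N+u)-\mu(u)\le L(M_N)_a$, whose expectation is at most $\delta N$. By (3), the right side therefore has expectation at most $C\delta T$.

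The quantities $s_D$ are nonnegative, and each letter has conditional probability at least $1/(4J)$. Consequently $0\le\mathbb E\,s_D(M+u,\mathbf 1_n)\le C\delta$, which is (b).

**Step 5. Proving (c).** The letters of $u+we_n$ are nonnegative and vanish on the actions outside $n$. Such actions exist, so $\mu(u)=\mu(u+we_n)=0$. By (2) and (3), the sum in (c) is at most
$$
W_D(u+we_n)-W_D(u)\le C\delta T+2\,\mathbb E\|L(M)\|_\infty .
$$
Splitting $L(M_t)$ into its drift and a martingale gives $\mathbb E\|L(M)\|_\infty\le\delta T+\sqrt{dT}\le C\delta T$. ∎

An *$n$-segment of length $w$* is a set $\{u+je_n:0\le j<w\}$.

**Lemma 2 (Stretching a segment).** *Let $\gamma>0$. Suppose that $|\nabla_n\Psi-\theta|\le\gamma$ and $|\nabla_{n'}\Psi|\le\gamma$ on multisets of size at most $T/2$. Suppose that $\theta$ has average at least $a\ge8\gamma$ on an $n$-segment of length $w$ starting at $u$. Put $w'=\lfloor aw/(8\gamma)\rfloor$, and assume $|u|+w+w'\le T/2$. Then $\theta$ has average at least $a/2$ on some $n'$-segment of length $w'$ that starts on the original segment.*

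*Proof.* For $0\le i<w'$,
$$
\begin{aligned}
\sum_{j<w}\theta(u+ie_{n'}+je_n)&\ge\Psi(u+ie_{n'}+we_n)-\Psi(u+ie_{n'})-\gamma w\\
&\ge\Psi(u+we_n)-\Psi(u)-2\gamma i-\gamma w\\
&\ge aw-2\gamma w-2\gamma w'\ \ge\ aw/2 .
\end{aligned}
$$
The average over the rectangle is thus at least $a/2$. For some fixed $j$, so is the average over $i$. ∎

### B.2 Proof of Theorem 2

Suppose $\operatorname{Reg}_T(F,\mathcal B)\le R:=\kappa T^{h/(h+1)}$. All constants below depend only on the tree and $b_0$, and not on $\kappa$ or $F$. We take $T$ large in terms of $\kappa$. In particular $R\ge\sqrt T$, since $h\ge2$.

**Step 1. Isolating one level.** Put $v_k(p)=p(n_k)/p(n_{k-1})$, with $0/0=0$. A bias on $n_k$ replaces $v_k$ by $v_k+\phi(v_k)$, where
$$
\phi(v)=\frac{(e^{b_0}-1)\,v(1-v)}{1+(e^{b_0}-1)v}\in[0,1].
$$
Therefore
$$
D_\omega p(n_k)=\prod_{i\le k}\big(v_i+\mathbb 1\{i\in\omega\}\phi(v_i)\big).
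$$
Define $\Theta_k(p)=v_1\prod_{i=2}^k\phi(v_i)$, so that $1\ge\Theta_1\ge\dots\ge\Theta_h\ge0$. For $k\ge2$, expanding the product gives
$$
\sum_{\omega\subseteq\{2,\dots,k\}}(-1)^{k-1-|\omega|}D_\omega p(n_j)=
\begin{cases}\Theta_k(p),&j=k,\\ 0,&j=k-1.\end{cases} \tag{5}
$$
The second case holds because $D_\omega p(n_{k-1})$ does not depend on whether $k\in\omega$.

**Step 2. The first segment.** Let $q$ be uniform. The function $\Theta_h$ is nonnegative, smooth near $q$, and positive at $q$. Hence $\Theta_h(p)\ge\Theta_h(q)-C\|p-q\|_1$ for all $p$.

Apply Lemma 1 with a sufficiently small constant $\alpha$. Its condition on $\delta=(\kappa/\alpha)T^{-1/(h+1)}$ holds for large $T$. Put $\theta_k(u)=\mathbb E\,\Theta_k(F(M+u))$. By (a), $\theta_h\ge\alpha$ on the $n_h$-segment of length $w_h=\lfloor\alpha^2/\delta\rfloor$ that starts at the empty multiset.

**Step 3. Climbing the tree.** For $k\ge2$, define
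$$
\Psi_k=\sum_{\omega\subseteq\{2,\dots,k\}}(-1)^{k-1-|\omega|}W_{D_\omega}.
$$
By (5) and Lemma 1(b), with $\gamma=C\delta$,
$$
|\nabla_{n_k}\Psi_k-\theta_k|\le\gamma,\qquad|\nabla_{n_{k-1}}\Psi_k|\le\gamma .
$$
Suppose that $\theta_k$ has average at least $a_k=2^{k-h}\alpha$ on an $n_k$-segment of length $w_k$. Lemma 2 gives an $n_{k-1}$-segment of length
$$
w_{k-1}=\lfloor a_kw_k/(8\gamma)\rfloor
$$
on which $\theta_k$ has average at least $a_{k-1}$. The same then holds for $\theta_{k-1}\ge\theta_k$.

These lengths satisfy $w_k=\Theta(\delta^{-(h-k+1)})$. Their sum is $O(\delta^{-h})=o(T)$, and $\gamma\to0$, so the conditions of Lemma 2 hold at every step for large $T$.

**Step 4. The first token.** We reach an $n_1$-segment of length $w_1\ge\delta^{-h}/C$ on which $\theta_1(u)=\mathbb E[F(M+u)(n_1)]$ has average at least $a_1$. Its starting point contains only the letters $\mathbf 1_{n_2},\dots,\mathbf 1_{n_h}$. Lemma 1(c) gives $a_1w_1\le C\delta T$. Therefore
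$$
(\kappa/\alpha)^{h+1}=\delta^{h+1}T\ge1/C .
$$
This is false for sufficiently small $\kappa$. ∎

### B.3 Proof of Theorem 3

Constants may now depend on $d$ and $\lambda$. Let $n_1$ be the internal child of the root, and let $n_2$ be one of its leaves. For $x\in[-1,1]$, let $D_x$ be the unbiased decoder with $\beta=1+\lambda x$.

Choose an odd integer $m\in[\log T,\log T+2]$. Let $P_m$ be the Chebyshev polynomial of degree $m$, and define the signed measure
$$
\nu(dx)=(-1)^{(m-1)/2}\,\frac{P_m(x)\,dx}{\pi\sqrt{1-x^2}} .
$$
Its total variation is at most $1$, and it integrates constants to zero. Integration against $\nu$ will replace the alternating sum (5).

**Step 1. The first token nearly cancels.** For any $p$, the function $x\mapsto D_xp(n_1)$ is either constant or equal to $1/(1+e^{\beta s})$ for some real $s$.

For complex $|x|\le2$ we have $|\operatorname{Im}\beta|\le\operatorname{Re}\beta$. If $|\operatorname{Re}\beta s|\le\pi/2$, then $\operatorname{Re}e^{\beta s}\ge0$. Otherwise $|1+e^{\beta s}|\ge1-e^{-\pi/2}>1/2$. The function is therefore analytic and bounded by $2$ on this disc.

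We use Bernstein's bound (Trefethen, 2013, Theorem 8.1). If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, its $m$-th Chebyshev coefficient has absolute value at most $2B\varrho^{-m}$. The ellipse with $\varrho=e$ lies in our disc. The integral against $\nu$ is half that coefficient, up to sign, so
$$
\Big|\int D_xp(n_1)\,\nu(dx)\Big|\le2e^{-m}\le2/T\qquad\text{for every }p. \tag{6}
$$

**Step 2. The second token does not cancel.** Put $\Theta(p)=\int D_xp(n_2)\,\nu(dx)$. Let $q$ give mass $1/2$ to the one-token action, $1/4$ to $n_2$, and $1/(4(d-2))$ to each other action. With $\Lambda=\tfrac\lambda2\log(d-2)$, the partial fraction expansion of $\tanh$ gives
$$
D_xq(n_2)=\frac{1+\tanh(\Lambda x)}4=\frac14+\frac1{2\Lambda}\sum_{j\ge0}\frac{x}{x^2+y_j^2},\qquad y_j=\frac{(2j+1)\pi}{2\Lambda}.
$$
The series converges uniformly on $[-1,1]$.

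For $y>0$ and $\varrho=y+\sqrt{1+y^2}\le e^y$, the generating function of the Chebyshev polynomials gives
$$
\frac{x}{x^2+y^2}=\frac2{\sqrt{1+y^2}}\sum_{i\ge0}(-1)^i\varrho^{-(2i+1)}P_{2i+1}(x).
$$
The integral of this function against $\nu$ is $\varrho^{-m}/\sqrt{1+y^2}>0$. Every $j$ thus contributes positively. Keeping only $j=0$ gives
$$
\Theta(q)\ge T^{-y_0}/C,\qquad y_0=\pi\varepsilon/8 .
$$
Since $q$ is interior, $D_xp$ is smooth near $q$, uniformly in $x$. Hence $|\Theta(p)-\Theta(q)|\le C\|p-q\|_1$ for all $p$, with $C$ independent of $T$.

**Step 3. Stretching once.** Suppose $\operatorname{Reg}_T(F,\mathcal T)\le R:=T^{2/3-\varepsilon}$. Apply Lemma 1 with $\alpha=\alpha_0T^{-y_0}$, where $\alpha_0>0$ is a sufficiently small constant. Then $\delta=\alpha_0^{-1}T^{-1/3-\varepsilon+y_0}=o(\alpha^2)$ and $R\ge\sqrt T$, so the lemma applies for large $T$.

Put $\theta(u)=\mathbb E\,\Theta(F(M+u))$. By Step 2 and (a), $\theta\ge\alpha$ on the $n_2$-segment of length $w=\lfloor\alpha^2/\delta\rfloor$ that starts at the empty multiset.

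Let $\Psi=\int W_{D_x}\,\nu(dx)$. The integrand is continuous in $x$, because it is a finite average of maxima of finitely many continuous functions. By (b) and (6),
$$
|\nabla_{n_2}\Psi-\theta|\le C\delta,\qquad|\nabla_{n_1}\Psi|\le C\delta .
$$
Lemma 2 gives an $n_1$-segment on which $\theta$ has average at least $\alpha/2$. Its length $w'$ is of order $\alpha^3/\delta^2$, that is, of order $T^{2/3+2\varepsilon-5y_0}=o(T)$. So the size condition holds.

For every $p$ we have $\Theta(p)\le\int D_xp(n_1)\,|\nu|(dx)$. Integrating (c) therefore gives $\alpha w'/2\le C\delta T$, and hence $\alpha^4\le C\delta^3T$. Substituting $\delta=R/(\alpha T)$ yields
$$
R\ge\alpha^{7/3}T^{2/3}/C\ge T^{2/3-7\pi\varepsilon/24}/C .
$$
Since $7\pi/24<1$, this contradicts the choice of $R$ for large $T$. ∎

## Appendix C: Deferred Proofs for Section 5

### C.1 Proof of Theorem 4

If $T<4^{h+1}$, the trivial bound $2T\le8T^{h/(h+1)}$ suffices. Assume from now on that $\rho=T^{-1/(h+1)}\le1/4$.

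Fix a cumulative loss $L$, and let $\mu_n$ be the minimum of $L_a$ over the actions below $n$. Every internal child $c$ of $n$ satisfies $\eta_c\ge\eta_n/\rho$.

**Step 1. Computing the posterior.** A node with $k$ children eliminates exactly $k-1$ actions in every tournament. Thus $\|z\|_2$ is the same for all tasks. The posterior weight of a tournament is consequently proportional to $\exp(\sum_a\eta_{n(a)}L_a)$, where the sum is over eliminated actions.

For a node $n$, define
$$
Z_n(s)=\sum_{\text{tournaments on the subtree of }n}\exp\Big(sL_{\text{champion}}+\sum_{a\text{ eliminated}}\eta_{n(a)}L_a\Big).
$$
For a leaf, $Z_a(s)=e^{sL_a}$. For an internal node,
$$
Z_n(s)=\sum_cZ_c(s)\prod_{c'\ne c}Z_{c'}(\eta_n),
$$
where $c,c'$ range over its children.

Put $f_n=(\log Z_n)'$. This is the expected loss of the champion under the weights defining $Z_n(s)$. It is nondecreasing and at least $\mu_n$. Under these weights, for $0\le s<\eta_n$, child $c$ is selected with probability
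$$
r_c(s)\propto\frac{Z_c(s)}{Z_c(\eta_n)}=e^{-(\eta_n-s)y_c(s)},\qquad y_c(s)=\frac1{\eta_n-s}\int_s^{\eta_n}f_c(s')\,ds' . \tag{7}
$$
Differentiating the recursion gives $f_n(s)=\sum_cr_c(s)f_c(s)$.

Condition the posterior on the root's champion lying below $n$. This event depends only on selections above $n$, and the weight factors into parts inside and outside the subtree. The inside part is the weight in $Z_n(0)$. The model's token probabilities at $n$ are therefore $r_c(0)$.

**Step 2. Champions are nearly optimal.** We claim that every internal node satisfies
$$
f_n(s)\le\mu_n+\frac{4\log d}{\eta_n}\qquad\text{for }0\le s\le\eta_n/2 .
$$
Use induction from the leaves, where $f_a=\mu_a$. For an internal child $c$ we have $\eta_n\le\eta_c/2$. The induction hypothesis thus gives, for every child,
$$
\mu_c\le y_c(s)\le\mu_c+\frac{4\rho\log d}{\eta_n}. \tag{8}
$$
Monotonicity gives $f_c(s)\le y_c(s)$. The distribution (7) has entropy at most $\log d$, so
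$$
f_n(s)\le\sum_cr_c(s)y_c(s)\le\min_cy_c(s)+\frac{\log d}{\eta_n-s}\le\mu_n+\frac{(4\rho+2)\log d}{\eta_n}.
$$
This proves the claim, and with it (8) at every internal node.

**Step 3. A potential for each decoder.** Fix $D=(\beta,b)\in\mathcal D_K$. The decoded token probabilities at $n$ are proportional to $e^{b_c-\beta\eta_ny_c(0)}$. Define
$$
\Phi_a=L_a,\qquad\Phi_n=-\frac1{\beta\eta_n}\log\sum_ce^{b_c-\beta\eta_n\Phi_c},
$$
and let $\Phi$ be the value at the root. By the chain rule, $\nabla\Phi$ is the action distribution whose token probabilities are proportional to $e^{b_c-\beta\eta_n\Phi_c}$.

Put $B=2K(K+\log d)$. We have $|\Phi_n-\min_c\Phi_c|\le B/(2\eta_n)$, so induction gives
$$
|\Phi_n-\mu_n|\le B/\eta_n. \tag{9}
$$
By (8) and (9), the two sets of logits at any node differ by at most $K(4\log d+B)\rho$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and errors in token probabilities add over the $h$ levels. Therefore
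$$
\|Dp_t-\nabla\Phi(L_{t-1})\|_1\le C_K\,h\rho\log d .
$$

**Step 4. Telescoping.** Each $\Phi_c$ is $1$-Lipschitz in the sup norm, and $\beta\eta_n\le K\rho$. By the same softmax estimate, $\nabla\Phi$ changes by at most $2hK\rho$ in $\ell_1$ along the segment from $L_{t-1}$ to $L_t$. Hence
$$
\langle\ell_t,Dp_t\rangle\le\Phi(L_t)-\Phi(L_{t-1})+C_K\,h\rho\log d .
$$
Sum over $t$ and apply (9) at the root, for $L=0$ and $L=L_T$. The regret is at most $2B\rho^{-h}+C_Kh\rho T\log d$. Finally, $\rho^{-h}=\rho T=T^{h/(h+1)}$. ∎

### C.2 Proof of Theorem 5

**Step 1. Discretizing the decoders.** Let $r$ be the decoded token distribution at a node of positive mass. On its support, $\beta\log p(c)=\log r(c)-b_c+\text{const}$. Thus
$$
\|\partial_\beta r\|_1=\mathbb E_{c\sim r}\big|\log p(c)-\mathbb E_{c'\sim r}\log p(c')\big|\le2K(\log d+K).
$$
The distribution $r$ is also $2$-Lipschitz in $b$, from $\ell_\infty$ to $\ell_1$. Both estimates are uniform in $p$.

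A decoder has at most $2d-1$ parameters. There is therefore a finite set $\mathcal N\subseteq\mathcal D_K$ with $\log|\mathcal N|\le C_Kd\log(dT)$ that approximates every member of $\mathcal D_K$ within $1/T$ in $\ell_1$, uniformly in $p$.

**Step 2. Mixtures of decoders are onto.** We use the Knaster–Kuratowski–Mazurkiewicz lemma. If closed sets $(S_a)_{a\in\mathcal A}$ in the simplex are such that every $p$ belongs to $S_a$ for some $a\in\operatorname{supp}p$, then they have a common point.

Let $\bar D$ be a convex combination of decoders, let $q\in\Delta(\mathcal A)$, and put $S_a=\{p:\bar Dp(a)\ge q(a)\}$. These sets are closed by continuity. The covering condition holds because $\bar Dp$ puts all its mass on $\operatorname{supp}p$. At a common point, $\bar Dp\ge q$ coordinatewise, so $\bar Dp=q$.

**Step 3. Weighting the regrets.** Run exponential weights over the pairs $(D,a)\in\mathcal N\times\mathcal A$, with gains
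$$
g_t(D,a)=\langle\ell_t,Dp_t\rangle-\ell_t(a)\in[-2,2].
$$
Its distributions $w_t$ depend only on earlier gains. For every gain sequence they satisfy (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
$$
\max_{D,a}\sum_tg_t(D,a)\le\sum_t\langle w_t,g_t\rangle+C\sqrt{T\log(d|\mathcal N|)} .
$$
By Step 2, we can choose $p_t$ so that $\sum_{D,a}w_t(D,a)\,Dp_t$ equals the action marginal of $w_t$. Fixing one such choice for each $w_t$ defines a deterministic model. It has $\langle w_t,g_t\rangle=0$ for every $\ell_t$.

Its regret is therefore at most $C\sqrt{T\log(d|\mathcal N|)}$ under every decoder in $\mathcal N$. Passing to $\mathcal D_K$ adds at most $1$. ∎
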